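# The Shapes of Temporal Difference Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, gradient flow always lowers the prediction error. In temporal difference (TD) learning with linear features, the value error can rise, even on-policy and without sampling noise. We ask which learning curves TD can produce, and find that the discount factor $\gamma$ sets a critical roughness
$$p_\gamma=\frac{\pi}{2\arccos\gamma}.$$
For $p>p_\gamma$, every learning curve has $p$-variation at most a constant times its initial value, whatever the dimension and conditioning of the features. For $p<p_\gamma$, every continuous curve of small enough $p$-variation is a limit of learning curves, up to a change of clock. Consequently, the error can rise by a fraction $\varepsilon$ of its initial value $\varepsilon^{-p_\gamma+o(1)}$ times and no more, while for reversible dynamics the exponent is one. These oscillations occur with a real spectrum and are not detected by spectral measures of task alignment. We also determine the largest possible overshoot, exactly for reversible dynamics and asymptotically as $\gamma\to1$ in general.

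## 1 Introduction

TD learning estimates a value function by regressing onto targets built from its own predictions [2]. Its progress is usually judged from a learning curve, the value error as a function of training time. When that curve goes up, it is natural to blame sampling noise, a large learning rate or off-policy data.

Bordelon, Masset, Kuo and Pehlevan [1] developed a theory of these curves for linear function approximation. From the second moments of the features along trajectories, they predict a deterministic transient followed by a noise plateau. They describe the transient through the eigenvalues of the mean update matrix and the weight of the task on each eigenvector.

Here we study the inverse problem: which transients can this model generate? At $\gamma=0$ the answer is elementary. The curves are positive mixtures of decaying exponentials, so they are decreasing and convex. Any positive discount changes the answer. We contribute the following.

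- We identify the exact roughness exponent of TD learning curves, and show that below it every shape of small amplitude occurs. This gives the sharp exponent for the number of ascents (§3).
- We show that different shapes arise from identical eigenvalues and asymptotically identical task weights (§4).
- We determine how far above its initial value the error can climb (§5).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

A fixed policy generates episodes $s_1,\dots,s_{T+1}$ with rewards $R(s_t)$ and features $\psi(s_t)\in\mathbb R^N$. We assume that the state sequence is stationary; it need not be Markov. Fix $\gamma\in(0,1)$ and set
$$\Sigma=\mathbb E\,\psi(s_t)\psi(s_t)^\top\succ0,\qquad \Sigma_+=\mathbb E\,\psi(s_t)\psi(s_{t+1})^\top,\qquad A=\Sigma-\gamma\Sigma_+ .$$
The value estimate is $\hat V(s)=w\cdot\psi(s)$. With fresh episodes and infinite batch size, TD(0) follows
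$$w_{n+1}-w_{TD}=(I-\eta_nA)(w_n-w_{TD}),\tag{1}$$
where $w_{TD}$ is its fixed point. As in [1], the loss is $\mathcal L=(w-w_{TD})^\top\Sigma(w-w_{TD})$. This is the mean squared value error when the features can express the value function.

Put $K=\Sigma^{-1/2}\Sigma_+\Sigma^{-1/2}$ and $y=\Sigma^{1/2}(w-w_{TD})$. Stationarity and Cauchy–Schwarz give $\|K\|\le1$. For small learning rates, in training time $\tau=\sum_n\eta_n$, the dynamics become
$$\dot y=-\Sigma(I-\gamma K)\,y,\qquad \mathcal L(\tau)=\|y(\tau)\|^2 .\tag{2}$$
An *instance* is a triple $(\Sigma,K,y_0)$ in any dimension, with $\Sigma\succ0$, $\|K\|\le1$ and $y(0)=y_0\ne0$. We call it *reversible* if $K=K^\top$, as holds for reversible state dynamics.

Every instance arises from a Markov process with exactly Gaussian features. Take $s_1$ and $\xi_t$ to be independent standard Gaussian vectors, and let
$$s_{t+1}=K^\top s_t+(I-K^\top K)^{1/2}\xi_t,\qquad \psi(s)=\Sigma^{1/2}s,\qquad R(s)=-s\cdot(I-\gamma K)y_0 .$$
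The value function is $V(s)=-s\cdot y_0$, and the initialization $w_0=0$ gives $y(0)=y_0$. All our examples therefore satisfy the Gaussian feature assumption of [1].

**Question: *Which curves $\mathcal L(\tau)$ are possible at a given discount factor? How often, and how far, can the value error rise?***

### 2.2 Related Works

Tsitsiklis and Van Roy [3] proved convergence of on-policy TD. They also showed that its fixed point has squared error at most $1/(1-\gamma^2)$ times that of the best approximation. The weight error decreases along (2), but this controls $\mathcal L(\tau)/\mathcal L(0)$ only up to the condition number of $\Sigma$. Bounds free of conditioning are known for cumulative losses [4] and for averaged or regularized iterates [5–8]. They do not limit the oscillations of the curve itself. For reversible chains, Ollivier [9] showed that TD is gradient descent on a different quadratic error. We know of no earlier result on the roughness or the possible shapes of TD learning curves.

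Inverse problems of this kind have been studied for GMRES residuals [10] and for generalization error as a function of model size [11]. Section 4 is in the spirit of [10].

Several of our tools come from operator theory.

- Sectorial operators can fail the quadratic estimates that self-adjoint operators satisfy [12].
- Basis expansions in uniformly convex spaces still obey $\ell^q$ estimates for some finite $q$ [13]. This is a qualitative precedent for our upper bound, whose exponent we obtain by Stein's method of analytic families [14].
- The power weight in our construction goes back to Babenko's conditional bases [15].
- In §5, the passage from a resolvent bound $M$ to a growth bound $M\log M$ is a known argument (see [16]). The lower bound there uses the logarithmic growth of triangular truncation [17].

## 3 Theoretical Results for the Shape of the Learning Curve

### 3.1 The Critical Roughness

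For $p\ge1$, the $p$-variation of a function is
$$\|f\|_{p\text{-var}}=\sup_{x_0<\dots<x_m}\Big(\sum_i|f(x_i)-f(x_{i-1})|^p\Big)^{1/p}.$$
It is unchanged when the time axis is reparameterized. We call $f:[0,1]\to\mathbb R$ a *shape* if it is a uniform limit of functions $x\mapsto\mathcal L(\tau(x))/\mathcal L(0)$. Here $\gamma$ is fixed, while the instance and the continuous increasing clock $\tau(\cdot)$, with $\tau(0)=0$, may vary.

**Proposition 3.1.** *Let $\gamma\in(0,1)$ and $p_\gamma=\pi/(2\arccos\gamma)$.*

*(a) For $p>p_\gamma$ there is $C=C(\gamma,p)$ such that every instance satisfies $\|\mathcal L\|_{p\text{-var}}\le C\,\mathcal L(0)$. In particular, every shape has $p$-variation at most $C$.*

*(b) For $1\le p<p_\gamma$ there is $c=c(\gamma,p)>0$ such that every continuous $f$ with $f(0)=1$ and $\|f\|_{p\text{-var}}\le c$ is a shape.*

*Proof.* Appendices B and C contain the full arguments, which we outline here.

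For (a), we embed (2) in a family of flows indexed by a complex strip. On one edge the flows are reversible, and $m$ increments of the loss sum to $O(\log m)$. On the other edge they are TD flows with discount close to one, and each increment is bounded by the overshoot estimate of §5. The three-lines theorem gives the exponent.

For (b), we separate the feature variances widely. The learner then visits, in turn, the TD fixed points of the first $k$ features. The successive corrections need only be orthogonal in a one-sided sense, which allows them to be anticorrelated like the increments of fractional Brownian motion. A small change of inner product then writes $f$ into the loss. ∎

**Remark 1.** The exponent increases from $1$ to $\infty$ with $\gamma$. It is about $3.5$ at $\gamma=0.9$ and $11.1$ at $\gamma=0.99$. A Brownian path $W$ almost surely has finite $p$-variation exactly when $p>2$. So for $\gamma>1/\sqrt2$, the curve $1+aW$ is a shape for all sufficiently small $a$, although (2) is deterministic. For $\gamma<1/\sqrt2$ it is not a shape for any $a\neq0$.

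**Remark 2.** Part (a) also holds for the discrete recursion (1), under any learning rate schedule with $0<\eta_n\le1/\|\Sigma\|$ (Appendix D).

**Remark 3.** The upper bound improves for nearly reversible instances. Suppose $|\arg v^*Av|\le\theta$ for all complex $v\ne0$, where $0<\theta\le\arcsin\gamma$. Then (a) holds for every $p>\pi/(\pi-2\theta)$, with $C$ also depending on $\theta$.

**Remark 4.** If $\Sigma$ commutes with $K$, then $\Sigma(I-\gamma K)=A$ has positive definite symmetric part and the loss decreases. This covers the decoupled power-law features of [1], whose transients therefore never rise.

### 3.2 Counting Ascents

An *$\varepsilon$-ascent* is an interval $[\tau,\tau']$ with $\mathcal L(\tau')-\mathcal L(\tau)\ge\varepsilon\mathcal L(0)$. Let $\mathcal N_\gamma(\varepsilon)$ be the largest number of non-overlapping $\varepsilon$-ascents in any instance.

**Proposition 3.2.** *As $\varepsilon\to0$,*
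$$\mathcal N_\gamma(\varepsilon)=\varepsilon^{-p_\gamma+o(1)}.$$
*Among reversible instances the largest number is $\varepsilon^{-1+o(1)}$, for every $\gamma\in(0,1)$.*

*Proof.* Proposition 3.1(a) gives $\mathcal N_\gamma(\varepsilon)\le(C/\varepsilon)^p$ for $p>p_\gamma$. A zigzag with $k$ teeth of height $2\varepsilon$ has $p$-variation $2\varepsilon(2k)^{1/p}$. For $p<p_\gamma$ it is a shape when $k=\lfloor\frac12(c/2\varepsilon)^p\rfloor$, and any curve within $\varepsilon/2$ of it has $k$ ascents.

For reversible instances, Appendix B.3 gives the upper bound for every $p>1$. For the lower bound, Proposition 5.1(a) supplies a reversible curve $\ell$ with $\ell(0)=1$ and $\ell(\tau_*)>1$ for some $\tau_*$. Like every learning curve, it tends to zero. A direct sum of $k$ rescaled copies has loss $k^{-1}\sum_{j=1}^k\ell(\delta^j\tau)$. As $\delta\to0$, this rises by $(\ell(\tau_*)-1)/k+o(1)$ on each of the $k$ disjoint intervals $[\delta^{-j+1/2},\delta^{-j}\tau_*]$. ∎

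## 4 Limits of the Spectral Perspective

Take $w_0=0$ and expand $w_{TD}=\sum_kw^{(k)}u_k$ in unit eigenvectors of $A$. The eigenvalues and the weights $(w^{(k)})^2$ determine the cumulative power distribution that [1] uses to compare tasks. One might expect oscillations to appear in these data as complex eigenvalues. They need not appear at all.

**Proposition 4.1.** *Let $f_1,f_2$ satisfy the hypothesis of Proposition 3.1(b) with the same $p$, and let $\delta>0$. There are two instances whose normalized curves, after a change of clock, are within $\delta$ of $f_1$ and $f_2$, and such that:*

- *their matrices $A$ have the same real, positive, simple eigenvalues;*
- *their weights $(w^{(k)})^2$ agree within a factor $1+\delta$ for every $k$.*

The proof is in Appendix C.4. The spectral data describe how fast each mode decays. The loss also depends on the overlaps $u_j^\top\Sigma u_k$, and the errors carried by different modes can cancel. When one such mode decays, the loss can increase.

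## 5 Overshoot and Reversibility

We now turn from the number of ascents to their height. Write $M=(1-\gamma^2)^{-1/2}$.

**Proposition 5.1.**

*(a) Over reversible instances and all times, $\sup\mathcal L(\tau)/\mathcal L(0)=1/(1-\gamma^2)$.*

*(b) Every instance satisfies $\mathcal L(\tau)\le M^2\big(4+\pi^{-1}\log M\big)^2\mathcal L(0)$. Over all instances and times,*
$$\sup\frac{\mathcal L(\tau)}{\mathcal L(0)}=(1+o(1))\,\frac{\log^2(1-\gamma)}{8\pi^2(1-\gamma)}\qquad\text{as }\gamma\to1 .$$

The proof is in Appendix A. For reversible dynamics, the classical fixed-point factor of [3] thus governs the whole trajectory. Irreversible dynamics can exceed it by an unbounded ratio, because bootstrapping along a chain of features can delay an error and release it later.

## 6 Discussion

Convergence of on-policy TD leaves a great deal of freedom in the value error along the way, and the discount factor measures that freedom. An ascent in a learning curve is not by itself evidence of noise or instability. The ascents constructed here belong to the mean flow, so larger batches and smaller learning rates do not remove them.

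Our results describe what is possible, and do not say that rough curves are typical. Each doubling of training time contributes only a bounded amount of total variation (Appendix D). Very rough curves therefore need many decades of training time, and our examples use widely separated feature variances. We also assumed stationary episodes, which excludes episodes started from a fixed state. Finally, we have not settled the critical case $p=p_\gamma$.

# Appendix

## A Derivation of the Overshoot Bounds

### A.1 A Dimension-Free Bound

We allow complex matrices here, because Appendix B needs them.

**Lemma A.1.** *Let $\Sigma$ be Hermitian positive definite, $\|K\|\le1$ and $G=\Sigma(I-\gamma K)$. Then $\|e^{-\tau G}\|\le M(4+\pi^{-1}\log M)$ for all $\tau\ge0$.*

*Proof.* Let $\operatorname{Re}z\ge0$ with $z\ne0$, and suppose $(z+G)y=zv$. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$,
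$$y_j=\frac{\lambda_j\,\gamma(Ky)_j+z\,v_j}{z+\lambda_j}.$$
Since $\lambda_j^2+|z|^2\le|z+\lambda_j|^2$, Cauchy–Schwarz gives $\|y\|^2\le\gamma^2\|y\|^2+\|v\|^2$. Hence $z+G$ is invertible and $\|(z+G)^{-1}\|\le M/|z|$. A Neumann series then gives the bound $2M/|\omega|$ at $z=i\omega-r$, for $0\le r\le|\omega|/(2M)$.

By rescaling $\Sigma$, take $\tau=1$. We have $e^{-G}=\frac1{2\pi i}\int e^z(z+G)^{-1}dz$ along a contour made of three parts.

- The right half of the unit circle contributes at most $eM/2$.
- The segments $\pm i[1,M]$ contribute at most $\pi^{-1}M\log M$.
- The rays $z=i\omega-(|\omega|-M)/(2M)$, $|\omega|\ge M$, contribute at most $\frac1\pi\int_M^\infty4e^{-(\omega-M)/2M}d\omega=8M/\pi$.

Finally, $e/2+8/\pi<4$. ∎

### A.2 Reversible Instances

Let $F=I-\gamma K$ be symmetric. Then $F^{1/2}y(\tau)=EF^{1/2}y_0$, where $E=\exp(-\tau F^{1/2}\Sigma F^{1/2})$. Since $E^2\preceq E$, we have $\langle Fy,y\rangle\le\langle Fy,y_0\rangle$. Expanding $\|y-Fy\|^2\le\gamma^2\|y\|^2$ gives
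$$(1-\gamma^2)\|y\|^2\le2\langle Fy,y\rangle-\|Fy\|^2\le2\langle Fy,y_0\rangle-\|Fy\|^2\le\|y_0\|^2 .$$

For sharpness, take
$$K=\begin{pmatrix}-\gamma&1/M\\1/M&\gamma\end{pmatrix},\qquad \Sigma=\operatorname{diag}(\epsilon,1),\qquad y_0=(1,0).$$
Letting $\epsilon\to0$ and then $\tau\to\infty$ gives $y\to(1,\gamma M)$, whose squared norm is $M^2$. This proves Proposition 5.1(a).

### A.3 Delay Lines

Take $\Sigma$ diagonal. A coordinate with variance $\lambda$ obeys $\dot y_a=-\lambda\big(y_a-\gamma(Ky)_a\big)$, and we say that it *reads* $(Ky)_a$. If it starts at zero, it equals $\gamma$ times what it reads, convolved with the exponential density of rate $\lambda$.

Fix an integer $m\ge2$. A *line of delay $d$* consists of $m^2$ coordinates of variance $m^2/d$. The first reads the line's input, each later one reads its predecessor, and the last is the line's output. Let $U_{kj}=1/(\pi(k-j))$ for $k\ne j$, with $U_{kk}=0$. Hilbert's inequality states that $\|U\|\le1$. For $1\le j,k\le m$ we use:

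- one source, which reads $0$;
- first-layer lines of delay $j$, each with input $m^{-1/2}$ times the source;
- second-layer lines of delay $m+1-k$, whose inputs are $U$ applied to the first-layer outputs;
- amplifiers $a_k$, which read $\gamma a_k+o_k/M$, where $o_k$ is the $k$-th second-layer output.

Each coordinate is read through exactly one contractive block, since $\gamma^2+M^{-2}=1$. So $\|K\|\le1$.

Start the source at $1$ and everything else at $0$. As the source variance tends to zero,
$$o_k(\tau)\to\gamma^{2m^2}m^{-1/2}\sum_jU_{kj}\Pr(Z_{kj}\le\tau).$$
Here $Z_{kj}$ is a sum of independent exponentials, with mean $m+1+j-k$ and variance at most $2$. An amplifier of variance $\lambda$ obeys $\dot a_k=-\lambda M^{-2}(a_k-\gamma Mo_k)$, so $a_k\to\gamma Mo_k$ as $\lambda\to\infty$.

At $\tau=m+1$, Chebyshev's inequality gives $|\Pr(Z_{kj}\le\tau)-\mathbf 1_{j<k}|\le2/(k-j)^2$ for $j\ne k$. The sum over $j$ is therefore at least
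$$\frac1\pi\Big(\sum_{1\le r<k}\frac1r-4\sum_{r\ge1}\frac1{r^3}\Big)\ge\frac{\log k-5}{\pi}.$$
Pair the vector $(a_k)$ with the constant unit vector and use $\log m!\ge m\log m-m$. This gives
$$\sup\sqrt{\mathcal L(\tau)/\mathcal L(0)}\ \ge\ \gamma^{2m^2+1}\,\frac M\pi\,(\log m-6).$$
With $m=\lfloor M/\log M\rfloor$, the right side is $(1-o(1))\pi^{-1}M\log M$. Together with Lemma A.1 and $M^2\sim1/(2(1-\gamma))$, this proves Proposition 5.1(b).

## B Derivation of the Roughness Bound

Fix times $0\le\tau_0<\dots<\tau_m$, and write $\Delta_i\ell=\ell(\tau_i)-\ell(\tau_{i-1})$ for any function $\ell$. In this appendix, constants $C$ depend only on $\gamma$.

### B.1 Hermitian Flows

**Lemma B.1.** *Let $u(\tau)=e^{-\tau G}u_0$ and $v(\tau)=e^{-\tau G'}v_0$, with $G,G'$ Hermitian positive semidefinite. Let $\ell=u^*Qv$ for a matrix $Q$. Then*
$$\sum_i|\Delta_i\ell|\le\big(3+2\lceil\log_2m\rceil\big)\,\|Q\|\,\|u_0\|\,\|v_0\| .$$

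*Proof.* Normalize the three norms to one. We have $\Delta_iu=-\phi_i(G)u_0$, where $\phi_i\ge0$ and $\sum_i\phi_i\le1$ on $[0,\infty)$. By the spectral theorem, for any disjoint family of index sets $I$ and any $|\epsilon_i|\le1$,
$$\sum_I\Big\|\sum_{i\in I}\epsilon_i\Delta_iu\Big\|^2\le1 .\tag{B.1}$$
The same holds for $v$.

Choose unimodular $\epsilon_i$ with $\epsilon_i\Delta_i\ell=|\Delta_i\ell|$, and expand
$$\Delta_i\ell=u(\tau_{i-1})^*Q\,\Delta_iv+(\Delta_iu)^*Q\,v(\tau_{i-1})+(\Delta_iu)^*Q\,\Delta_iv .$$
After multiplying by $\epsilon_i$ and summing, the third terms contribute at most $1$ by (B.1). The first terms give
$$u(\tau_0)^*Q\sum_i\epsilon_i\Delta_iv+\sum_{j<i}\epsilon_i(\Delta_ju)^*Q\,\Delta_iv .$$
The first part has modulus at most $1$.

For the double sum we use the Rademacher–Menshov decomposition. Group the pairs $j<i$ by the smallest dyadic index interval containing both, so that $j$ ranges over its left half and $i$ over its right half. By Cauchy–Schwarz and (B.1), all intervals of a given length together contribute at most $1$. There are $\lceil\log_2m\rceil$ lengths. The second terms are bounded in the same way. ∎

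### B.2 Interpolation

Let $\|y_0\|=1$ and $F=I-\gamma K$. For a complex unit vector $v$ we have $|v^*Fv-1|\le\gamma$, so $|\arg v^*Fv|\le\arcsin\gamma$. Let $\theta\in(0,\arcsin\gamma]$ be any bound on this argument. Since $A=\Sigma^{1/2}F\Sigma^{1/2}$, this is the condition in Remark 3. We claim that
$$\sum_i|\Delta_i\mathcal L|\le C\,m^{2\theta/\pi}\log^3(2m).\tag{B.2}$$

**Normal form.** Let $H=(F+F^*)/2$, whose spectrum lies in $[1-\gamma,1+\gamma]$. Write $F=H^{1/2}(I+iJ)H^{1/2}$, with $J$ Hermitian and $\|J\|\le\tan\theta$. Set
$$\Theta=\arctan J,\qquad W=(I+J^2)^{1/4}H^{1/2}.$$
Then $F=W^*e^{i\Theta}W$, with $\|\Theta\|\le\theta$ and $\|W\|,\|W^{-1}\|\le C$. With $S=W\Sigma W^*$ and $Q=(WW^*)^{-1}$, define
$$v_z(\tau)=\exp\big(-\tau Se^{z\Theta}\big)Wy_0,\qquad \ell_z(\tau)=v_{-\bar z}(\tau)^*\,Q\,v_z(\tau).$$
The function $\ell_z(\tau)$ is entire in $z$. At the imaginary unit $z=i$ we have $v_z=v_{-\bar z}=Wy$, and so $\ell_z=\mathcal L$.

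For $z=a+ib$, put $S_a=e^{a\Theta/2}Se^{a\Theta/2}\succ0$. Then
$$v_z(\tau)=e^{-a\Theta/2}\exp\big(-\tau S_ae^{ib\Theta}\big)\,e^{a\Theta/2}Wy_0 .\tag{B.3}$$

**The real axis.** When $b=0$, formula (B.3) and Lemma B.1 give
$$\sum_j|\Delta_j\ell_a|\le Ce^{2\theta|a|}\log(2m).$$

**The strip.** Let $\sigma=\arccos\gamma/(2+\log m)$ and $b_*=(\pi/2-\sigma)/\theta>1$. For $|\varphi|\le\pi/2-\sigma$,
$$|1-\sin\sigma\,e^{i\varphi}|^2=1-2\sin\sigma\cos\varphi+\sin^2\sigma\le\cos^2\sigma .$$
So for $0\le b\le b_*$ we can write $\sin\sigma\,e^{ib\Theta}=I-\cos\sigma\,K'$ with $\|K'\|\le1$.

The middle factor in (B.3) is thus a flow of the form (2) with discount $\cos\sigma$. Lemma A.1, with $M=1/\sin\sigma$, bounds its norm by $C\sigma^{-3/2}$. Throughout the strip, therefore,
$$\sum_j|\Delta_j\ell_z|\le Ce^{2\theta|a|}\,m\,\sigma^{-3}.$$

**Three lines.** Let $\epsilon_j$ be the sign of $\Delta_j\mathcal L$, and set
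$$\Phi(z)=e^{-\theta^2z^2}\sum_j\epsilon_j\Delta_j\ell_z .$$
On the strip, $|e^{-\theta^2z^2}|\,e^{2\theta|a|}\le e^{1+\pi^2/4}$, so $\Phi$ is bounded. Hadamard's three-lines theorem gives
$$\sum_j|\Delta_j\mathcal L|\le|\Phi(i)|\le C\,(\log2m)^{1-1/b_*}\,(m\sigma^{-3})^{1/b_*}.$$
Finally, $1/b_*\le2\theta/\pi+2\sigma/\pi$, $m^{2\sigma/\pi}\le e$ and $\sigma^{-1}\le C\log(2m)$. This proves (B.2).

### B.3 From Increments to $p$-Variation

Sort the absolute increments along any partition as $\delta_1\ge\delta_2\ge\cdots$. The largest $k$ are increments of a partition with at most $2k$ intervals. So (B.2) gives
$$\delta_k\le Ck^{2\theta/\pi-1}\log^3(4k).$$
The right side is $p$-summable for $p>\pi/(\pi-2\theta)$. This proves Remark 3, and taking $\theta=\arcsin\gamma$ proves Proposition 3.1(a). For reversible instances $\theta$ can be arbitrarily small, so every $p>1$ is allowed.

## C Construction of Prescribed Learning Curves

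### C.1 Separated Time Scales

**Lemma C.1.** *Let $F$ act on an $N$-dimensional real inner product space, with $\|I-F\|<\gamma$. Let $d_1,\dots,d_N$ be a basis such that $\langle Fd_k,d_j\rangle=0$ for $j<k$. For all small $\epsilon>0$ there is an instance whose matrix $A$ has eigenvalues $\epsilon,\epsilon^2,\dots,\epsilon^N$, and as $\epsilon\to0$,*
$$\sup_{\tau\ge0}\Big\|y(\tau)-\sum_ke^{-\epsilon^k\tau}d_k\Big\|\to0,\qquad \epsilon^k(w^{(k)})^2\to\langle Fd_k,d_k\rangle .$$

*Proof.* In Gram–Schmidt coordinates, $D=[d_1\cdots d_N]$ is upper triangular and $FD$ is lower triangular. Also $D_{kk}(FD)_{kk}=\langle Fd_k,d_k\rangle>0$. Let $S$ be the positive diagonal matrix with $S_{kk}=D_{kk}/(FD)_{kk}$. Then $SFD=\operatorname{diag}(D)+L$, with $L$ strictly lower triangular.

Put $\Lambda=\operatorname{diag}(\epsilon,\dots,\epsilon^N)$ and
$$\Sigma=\Lambda S,\qquad D_\epsilon=D+\Lambda L\Lambda^{-1},\qquad F_\epsilon=\Sigma^{-1}D_\epsilon\Lambda D_\epsilon^{-1}.$$
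By triangularity, $D_\epsilon\to D$ and $\Lambda^{-1}D\Lambda\to\operatorname{diag}(D)$. Hence
$$F_\epsilon=S^{-1}\big(\Lambda^{-1}D\Lambda+L\big)D_\epsilon^{-1}\to F .$$
So $K=(I-F_\epsilon)/\gamma$ is a strict contraction for small $\epsilon$. Since $\Sigma F_\epsilon=D_\epsilon\Lambda D_\epsilon^{-1}$, the choice $y_0=D_\epsilon\mathbf 1$ gives $y(\tau)=D_\epsilon e^{-\tau\Lambda}\mathbf 1$. This proves the first limit.

The columns of $\Sigma^{-1/2}D_\epsilon$ are eigenvectors of $A$ with eigenvalues $\epsilon^k$, and they sum to $-w_{TD}$. Their norms are therefore $|w^{(k)}|$. By triangularity again,
$$\Sigma^{-1/2}D_\epsilon\Lambda^{1/2}=S^{-1/2}\big(\Lambda^{-1/2}D\Lambda^{1/2}+\Lambda^{1/2}L\Lambda^{-1/2}\big)\to S^{-1/2}\operatorname{diag}(D).$$
Since $D_{kk}^2/S_{kk}=\langle Fd_k,d_k\rangle$, the second limit follows. ∎

### C.2 A Fractional Derivative

The $p$-variation is nonincreasing in $p$, so we may assume $1<p<p_\gamma$. Put
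$$h=1/p,\qquad \beta=1-h,\qquad \vartheta=\pi\beta/2 .$$
The condition $p<p_\gamma$ says exactly that $\sin\vartheta<\gamma$.

For compactly supported real step functions on $\mathbb R$, define
$$\mathcal E(u,v)=\iint_{a<b}\frac{(u(b)-u(a))(v(b)-v(a))}{(b-a)^{1+\beta}}\,da\,db,$$
$$\mathcal B(u,v)=2\cos^2\vartheta\iint_{a<b}\frac{(u(b)-u(a))\,v(b)}{(b-a)^{1+\beta}}\,da\,db .$$
Both converge absolutely, because $\int|u(b)-u(b-r)|\,db\le C_u\min(r,1)$. The form $\mathcal E$ is an inner product. The form $\mathcal B$ is one-sided:
$$\mathcal B(u,v)=0\quad\text{if }v\text{ is supported to the left of }u.\tag{C.1}$$

We use the identity
$$\int_0^\infty\frac{1-e^{-i\omega r}}{r^{1+\beta}}\,dr=\frac{\Gamma(1-\beta)}\beta\,|\omega|^\beta e^{i\vartheta\operatorname{sgn}\omega}.$$
By Plancherel's theorem, $\mathcal E$ has Fourier multiplier twice the real part of this expression. The multiplier of $\mathcal B$ is that of $\mathcal E$ times $\cos\vartheta\,e^{i\vartheta\operatorname{sgn}\omega}$. Since $|1-\cos\vartheta\,e^{\pm i\vartheta}|=\sin\vartheta$,
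$$|\mathcal E(u,v)-\mathcal B(u,v)|\le\sin\vartheta\,\|u\|_{\mathcal E}\|v\|_{\mathcal E}.\tag{C.2}$$
For an interval $I$,
$$\|\mathbf 1_I\|_{\mathcal E}^2=\int_0^\infty\frac{2\min(r,|I|)}{r^{1+\beta}}\,dr=\frac{2|I|^h}{\beta h}.\tag{C.3}$$

### C.3 Writing a Curve into the Norm

Let $[g]_h=\sup_{x\ne x'}|g(x)-g(x')|/|x-x'|^h$. For $x_*\ge4$ and $x\in[0,1]$, set $Y_x=\mathbf 1_{[x,x_*)}$.

**Lemma C.2.** *There is an absolute constant $C_0$ with the following property. For every $g:[0,1]\to\mathbb R$ with $g(0)=0$ and $[g]_h<\infty$, there is a symmetric bilinear form $\mathcal P$ such that*
$$\mathcal P(Y_x,Y_x)=g(x),\qquad|\mathcal P(u,v)|\le C_0[g]_h\,\|u\|_{\mathcal E}\|v\|_{\mathcal E}.$$

*Proof.* Extend $g$ by $g(x)=g(2-x)$ on $[1,2]$, and by zero outside $[0,2]$. This preserves $[g]_h$, and $|g|\le[g]_h$.

Fix a smooth probability density $\phi$ supported in $(0,1)$. Fix also a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For $a<b$, set
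$$\tilde g(a,b)=\chi(b-a)\int g(x)\,\phi\Big(\frac{x-a}{b-a}\Big)\frac{dx}{b-a},\qquad\rho=-\partial_a\partial_b\tilde g .$$
Each derivative of order $j\in\{1,2\}$ of the averaging kernel in $(a,b)$ has integral zero, support in $[a,b]$, and $L^1$ norm $O((b-a)^{-j})$. Its integral against $g$ is therefore $O([g]_h(b-a)^{h-j})$. Since $b-a\le1$ on the support of $\tilde g$, the product rule gives
$$|\rho(a,b)|\le C_0[g]_h(b-a)^{h-2}=C_0[g]_h(b-a)^{-1-\beta}.$$

Define
$$\mathcal P(u,v)=\iint_{a<b}\rho(a,b)\,(u(b)-u(a))(v(b)-v(a))\,da\,db .$$
The stated bound follows from Cauchy–Schwarz. Moreover, $\rho$ vanishes unless $-1\le a<b\le3$, so the endpoint $x_*$ does not contribute to $\mathcal P(Y_x,Y_x)$. Hence
$$\mathcal P(Y_x,Y_x)=\iint_{a<x<b}\rho=\lim_{r\downarrow0}\tilde g(x-r,x+r)=g(x).\qquad∎$$

### C.4 Final Result

**Constants.** Let $\kappa=(\gamma-\sin\vartheta)/2$ and $E(x)=\|Y_x\|_{\mathcal E}^2$. By (C.3), $|E'|\le2\beta^{-1}(x_*-1)^{-\beta}$ on $[0,1]$. Fix $x_*$ so large that $[E]_h\le\kappa/(2C_0)$, and set
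$$c=\frac{\kappa}{4C_0E(0)}.$$
These choices depend only on $\gamma$ and $p$.

**Change of clock.** Let $f$ be continuous, with $f(0)=1$ and $\|f\|_{p\text{-var}}\le c$. For a continuous function of finite $p$-variation, the map $\nu(x)=\|f|_{[0,x]}\|_{p\text{-var}}^p$ is continuous [18]. Also $|f(x')-f(x)|^p\le\nu(x')-\nu(x)$ for $x<x'$. Reparameterizing by the homeomorphism $x\mapsto(\nu(x)+c^px)/(\nu(1)+c^p)$, we may therefore assume $[f]_h\le2c$.

**The inner product.** Apply Lemma C.2 to $g=E(0)f-E$, which satisfies $g(0)=0$ and $C_0[g]_h\le\kappa$. Then $\langle\cdot,\cdot\rangle=\mathcal E+\mathcal P$ is an inner product, and
$$\|Y_x\|^2=E(0)f(x),\qquad(1-\kappa)\|u\|_{\mathcal E}^2\le\|u\|^2\le(1+\kappa)\|u\|_{\mathcal E}^2 .\tag{C.4}$$

**The instance.** Let $d_k=\mathbf 1_{[(k-1)/m,\,k/m)}$ for $1\le k\le m$, and let $d_{m+1}=\mathbf 1_{[1,x_*)}$. On their span, define $F$ by $\langle Fu,v\rangle=\mathcal B(u,v)$. By (C.2), Lemma C.2 and (C.4),
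$$\|I-F\|\le\frac{\sin\vartheta+\kappa}{1-\kappa}<\gamma .$$
By (C.1), $\langle Fd_k,d_j\rangle=0$ for $j<k$. So Lemma C.1 applies with $N=m+1$.

**Its learning curve.** Let $\tau_0=0$ and $\tau_k=\epsilon^{-k-1/2}$ for $1\le k\le m$. On $[\tau_{k-1},\tau_k]$, the factors $e^{-\epsilon^j\tau}$ tend uniformly to $0$ for $j<k$ and to $1$ for $j>k$. Writing $r=e^{-\epsilon^k\tau}$, we have on that interval
$$y(\tau)=rY_{(k-1)/m}+(1-r)Y_{k/m}+o(1).$$
By (C.4),
$$\mathcal L(\tau)=E(0)\Big[rf\big(\tfrac{k-1}m\big)+(1-r)f\big(\tfrac km\big)\Big]-r(1-r)\|d_k\|^2+o(1).$$
Here $\|d_k\|^2=O(m^{-h})$ by (C.3). Use the piecewise linear clock with $\tau(k/m)=\tau_k$. Then
$$\sup_x\Big|\frac{\mathcal L(\tau(x))}{\mathcal L(0)}-f(x)\Big|\le O(m^{-h})+o(1).$$
Taking $m$ large and then $\epsilon$ small proves Proposition 3.1(b).

For Proposition 4.1, use the same $m$ and $\epsilon$ for $f_1$ and $f_2$. The eigenvalues $\epsilon^k$ coincide. In both instances $\epsilon^k(w^{(k)})^2\to\mathcal B(d_k,d_k)>0$, and this limit does not depend on $f$. ∎

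## D Finite Learning Rates

Rescale so that $\|\Sigma\|=1$, $\eta_n\le1$ and $\|y_0\|=1$. Let $G=\Sigma(I-\gamma K)$ and $\tau_n=\sum_{j<n}\eta_j$, and let $\mathcal L_n=\|y_n\|^2$ be the loss under (1). We show that $\mathcal L_n-\mathcal L(\tau_n)$ has bounded total variation, which gives Remark 2. The positive constants $C,c$ below depend only on $\gamma$.

Let $q=(1+\gamma)/2$ and
$$\Omega=\bigcup_{0\le\lambda\le1}\{\zeta:|\zeta-\lambda|\le q\lambda\},$$
the convex hull of $0$ and a disc. For nonzero $\zeta$ outside the interior of $\Omega$ and $\lambda\in(0,1]$, we have $|\zeta-\lambda|\ge\max(q\lambda,|\zeta|/3)$. The factorization
$$\zeta-G=(\zeta-\Sigma)\big(I+\gamma(\zeta-\Sigma)^{-1}\Sigma K\big)$$
then gives $\|(\zeta-G)^{-1}\|\le C/|\zeta|$. Since $G$ is invertible, its spectrum lies in the interior of $\Omega$.

For $\zeta\in\Omega$ and $\eta\le1$, both $1-\eta\zeta$ and $e^{-\eta\zeta}$ have modulus at most $e^{-c\eta|\zeta|}$, and they differ by at most $\eta^2|\zeta|^2/2$. Let
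$$\phi_n(\zeta)=\prod_{j<n}(1-\eta_j\zeta)-e^{-\tau_n\zeta}.$$
Telescoping gives $|\phi_n|\le C\tau_n|\zeta|^2e^{-c\tau_n|\zeta|}$. The identity
$$\phi_{n+1}-\phi_n=-\eta_n\zeta\phi_n+\big(1-\eta_n\zeta-e^{-\eta_n\zeta}\big)e^{-\tau_n\zeta}$$
then gives $|\phi_{n+1}-\phi_n|\le C\eta_n|\zeta|^2e^{-c\tau_n|\zeta|/2}$.

Put $r_n=y_n-y(\tau_n)=\phi_n(G)y_0$. Cauchy's formula on $\partial\Omega$ yields
$$\|\dot y(\tau)\|\le\frac C{1+\tau},\qquad\|r_n\|\le\frac C{1+\tau_n},\qquad\|r_{n+1}-r_n\|\le\frac{C\eta_n}{(1+\tau_n)^2}.$$
Also $\|y(\tau)\|\le C$ by Lemma A.1. Hence the increments of
$$\mathcal L_n-\mathcal L(\tau_n)=2\langle r_n,y(\tau_n)\rangle+\|r_n\|^2$$
have modulus at most $C\eta_n/(1+\tau_n)^2$, and these bounds sum to at most $C$.

The same estimates give $|\dot{\mathcal L}(\tau)|\le C/\tau$. Each interval $[\tau,2\tau]$ therefore carries a bounded amount of total variation, as stated in §6. ∎
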